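\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\ls}{\mathtt{ls}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\store}{\mathfrak{s}}
\newcommand{\heap}{\mathfrak{h}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\rel}{\mathfrak{S}}
\newcommand{\nS}{\overline{S}}
\newcommand{\lnk}{\mathrel{\triangleright}}
\newcommand{\knl}{\mathrel{\triangleleft}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Undecidability Proof for Separation Logic With Theory Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Echenim and Peltier proved that entailment in Separation Logic with
progressing, connected and established rules is undecidable when the theory
of locations provides a binary relation satisfying a weak matching condition,
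together with its complement on distinct locations. The successor relation
and the order on the natural numbers satisfy this condition. We give a short
proof of their theorem under the same hypotheses. It works for every positive
number of record fields, and it uses a fixed set of eight rules, which define
list segments and do not mention the theory.
\end{abstract}

\section{Introduction}

Separation Logic \cite{Reynolds02} describes data structures of unbounded
size by means of inductive rules. The standard example is the nonempty list
segment from $x$ to $y$:
\[
\ls(x,y) \Leftarrow x \mapsto (y), \qquad
\ls(x,y) \Leftarrow \exists z.~ x \mapsto (z) * \ls(z,y).
\]
Here $x \mapsto (y)$ describes a single cell, with address $x$ and content
$y$, and $*$ joins disjoint heaps. With arbitrary rules, one cannot decide
whether a formula entails another \cite{AGHKO14,IRV14}. Decidability is
recovered when the rules are \emph{progressing}, \emph{connected} and
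\emph{established}, provided that locations are only compared for equality
\cite{IRS13}. The main result of Echenim and Peltier \cite[Theorem~1]{EP22}
(see also the journal article \cite{EP23}) is that this proviso matters: even
the usual order on addresses makes the problem undecidable again.

The proof in \cite{EP22} is a reduction from the Post Correspondence Problem
(PCP). The left-hand side of the entailment generates candidate solutions,
and the right-hand side recognizes the faulty ones. Both tasks are carried
out by inductive rules that depend on the PCP instance. There are 23 rule
schemes, over records with six fields. Most of them serve to traverse the
heap while recording which of several guessed locations have been met.

In this paper we prove the same theorem (Theorem~\ref{theo:undec}) without
encoding anything about the PCP in the rules. We put the two sides of a
solution in two \emph{disjoint} lists, and reduce correctness to a boundary
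condition and one local condition. The latter relates a window of bounded
length in the first list to such a window in the second. The two windows
cannot overlap or interleave, so a single existential formula says that the
condition fails: it names the cells of the windows and covers the rest of the
heap by list segments. The only rules needed are those of $\ls$, with lengths
counted modulo $7$, and one record field is enough.

Several ingredients are due to earlier work. From \cite{EP22} we keep the
choice of the PCP, the use of the right-hand side to detect a link that fails
to propagate, and the way a link between distant positions is expressed with
three locations. Checking a PCP solution through matchings given by data
values is a known technique for words over infinite alphabets
\cite{NSV04,BDMSS11}, and such words were related to Separation Logic with
data in \cite{BBL09}. Reading the PCP as an intersection problem for
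relations on words goes back to \cite{RS59}. The only result that we use
without proof is the undecidability of the PCP \cite{Post46}.

\section{Preliminaries}

We work in the setting of \cite{EP22}, which we briefly recall.

\paragraph*{Syntax.}
Fix a number $\kappa \geq 1$ of record fields and a countably infinite set of
variables. Formulas are given by the grammar
\[
\phi ::= \emp \mid x \mapsto (y_1,\dots,y_\kappa) \mid p(x_1,\dots,x_k)
\mid \phi * \phi \mid \phi \vee \phi \mid \exists x.~\phi,
\]
where $p$ is either a \emph{spatial predicate} or a \emph{theory predicate}.
A \emph{symbolic heap} is a prenex formula without $\vee$.

\paragraph*{Inductive Rules.}
Spatial predicates are defined by a finite set $\rules$ of rules
\[
p(x_1,\dots,x_k) \Leftarrow \exists \vec{z}.~
x_1 \mapsto (y_1,\dots,y_\kappa) * \phi,
\]
whose bodies have no free variables other than $x_1,\dots,x_k$. The formula
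$\phi$ is a possibly empty separating conjunction of atoms built on spatial
or theory predicates, so that a rule allocates exactly one cell
(\emph{progress}). Each spatial predicate in $\phi$ must have one of
$y_1,\dots,y_\kappa$ as its first argument (\emph{connectivity}).

\paragraph*{Semantics.}
Theory predicates denote fixed relations on a countably infinite set
$\mathcal{L}$ of \emph{locations}. A \emph{structure} $(\store,\heap)$
consists of a \emph{store} $\store$, mapping variables to locations, and a
\emph{heap} $\heap$, which is a finite partial map from $\mathcal{L}$ to
$\mathcal{L}^\kappa$. The formula $\emp$ holds if $\heap$ is empty, and a
theory atom holds if $\heap$ is empty and the atom is true under $\store$.
The atom $x \mapsto (y_1,\dots,y_\kappa)$ holds if $\heap$ is defined only at
$\store(x)$, with value $(\store(y_1),\dots,\store(y_\kappa))$. The formula
$\phi_1 * \phi_2$ holds if $\heap$ splits into two heaps with disjoint domains
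that satisfy $\phi_1$ and $\phi_2$. An atom built on a spatial predicate holds
if the instantiated body of one of its rules does. The symbols $\vee$ and
$\exists$ have their usual meaning.

\paragraph*{Establishment.}
The set $\rules$ is \emph{established} if, whenever an atom is unfolded until
no spatial predicate remains, each existential variable of the resulting
formula is the left-hand side of some $\mapsto$, up to the equations in that
formula.

\paragraph*{Sequents.}
A \emph{countermodel} of a sequent $\phi \vdash_{\rules} \psi$ is a structure
with an injective store that satisfies $\phi$ but not $\psi$. The sequent is
\emph{valid} if there is no countermodel, and \emph{established} if $\rules$
is.

\section{The Undecidability Result}

\begin{theorem}[Echenim and Peltier]\label{theo:undec}
Let $\kappa \geq 1$. Suppose that there are binary theory predicates $S$ and
$\nS$, where $S$ denotes a relation $\rel$, with the following properties.
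\begin{enumerate}
\item There are pairwise distinct locations $\alpha_i,\alpha_i',\alpha_i''$
($i \in \mathbb{N}$) such that, for each $i$, the conditions
$\ell \neq \alpha_i$, $(\alpha_i,\ell) \in \rel$ and
$(\alpha_i'',\ell) \notin \rel$ are jointly satisfied by $\ell = \alpha_i'$
and by no other $\ell \in \{\alpha_j,\alpha_j',\alpha_j'' \mid j \in
\mathbb{N}\}$.
\item On pairs of distinct locations, $\nS$ denotes the complement of $\rel$.
\end{enumerate}
Then the validity of established sequents $\phi \vdash_{\rules} \psi$ is
undecidable.
\end{theorem}

As noted in \cite{EP22}, the first hypothesis holds on $\mathbb{N}$ both for
the successor relation and for $\leq$, with
$(\alpha_i,\alpha_i',\alpha_i'') = (3i,3i+1,3i+2)$. We only need its instance
$\ell = \alpha_j'$:
\begin{equation}\label{eq:match}
(\alpha_i,\alpha_j') \in \rel \ \text{ and } \
(\alpha_i'',\alpha_j') \notin \rel
\quad\Longleftrightarrow\quad i = j.
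\end{equation}
The proof has two steps. We first restate the PCP as a local condition on two
sequences of locations, and then express this condition by a sequent.

\paragraph*{Step 1: From Solutions to Certificates.}
For a set $R$ of pairs of words, let $R^*$ consist of the pairs
$(u_1 \cdots u_k, v_1 \cdots v_k)$ with $k \geq 0$ and all $(u_t,v_t) \in R$.
A PCP instance is a finite nonempty set $P$ of pairs of nonempty words over
$\{0,1\}$, and a \emph{solution} is a nonempty word $w$ with
$(w,w) \in P^*$. Whether an instance has a solution is undecidable
\cite{Post46}. Fix an instance $P$, and let $m$ be the maximal length of its
words. Put $I = \{(0,0),(1,1)\}$, so that $I^*$ is the equality of binary
words.

A \emph{block} is a tuple $B = (\ell_1,\dots,\ell_7)$ of locations. Its first
three entries encode links and the other four encode a letter, as follows.
\begin{itemize}
\item There is a \emph{link} from $B$ to $C = (\ell_1',\dots,\ell_7')$,
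written $B \lnk C$ or $C \knl B$, if $(\ell_1,\ell_2') \in \rel$ and
$(\ell_3,\ell_2') \notin \rel$.
\item The \emph{letter} of $B$ is the end marker $\#$ if
$(\ell_4,\ell_5) \in \rel$. Otherwise it is $1$ if
$(\ell_6,\ell_7) \in \rel$, and $0$ if not.
\end{itemize}
A sequence of blocks \emph{spells} the word formed by its letters. In the next
definition, the links in one direction witness that a pair of words is in
$P^*$, and those in the other direction witness that it is in $I^*$.

\begin{definition}\label{def:cert}
A \emph{certificate} is a pair of sequences of blocks $B_0,\dots,B_{p+m}$ and
$C_0,\dots,C_{q+m}$, with $p,q \geq 1$ and with no location occurring twice
in the pair, that satisfies the following conditions.
\begin{description}
\item[(C1)] $B_0 \lnk C_0$ and $B_0 \knl C_0$. The letter of $B_0$ is not
$\#$, and the letters of $B_p$ and $C_q$ are $\#$.
\item[(C2)] For all $0 \leq i \leq p$ and $0 \leq j \leq q$, and for both
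$({\bowtie},R) \in \{({\lnk},P),({\knl},I)\}$, if $B_i \bowtie C_j$ then:
\begin{itemize}
\item[(a)] $B_i$ and $C_j$ both have the letter $\#$; or
\item[(b)] for some $(u,v) \in R$, the blocks $B_i,\dots,B_{i+|u|-1}$ spell
$u$, the blocks $C_j,\dots,C_{j+|v|-1}$ spell $v$, and
$B_{i+|u|} \bowtie C_{j+|v|}$.
\end{itemize}
\end{description}
\end{definition}

\begin{lemma}\label{lem:cert}
The instance $P$ has a solution iff there is a certificate.
\end{lemma}

\begin{proof}
Given a certificate, let $w$ and $w'$ be the words spelled by the two
sequences before their first $\#$. By (C1), $1 \leq |w| \leq p$ and
$|w'| \leq q$. Fix either choice of $({\bowtie},R)$. Consider the pairs
$(s,s') \in R^*$ such that $s$ is a prefix of $w$, $s'$ is a prefix of $w'$,
and $B_{|s|} \bowtie C_{|s'|}$. By (C1) the pair of empty words is one of
them. Take one with $|s|$ maximal and apply (C2) with $i = |s|$ and
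$j = |s'|$. In case (b), $(su,s'v)$ would be a longer such pair, because $u$
and $v$ are nonempty and contain no $\#$. So (a) holds, which means that
$(s,s') = (w,w')$. Hence $(w,w') \in P^* \cap I^*$, and $w$ is a solution.

Conversely, let $w = u_1 \cdots u_k = v_1 \cdots v_k$ be a solution, with all
$(u_t,v_t) \in P$, and put $p = q = |w|$. We construct two sequences that both
spell $w\#^{m+1}$ and whose links are exactly
\[
B_{|u_1 \cdots u_t|} \lnk C_{|v_1 \cdots v_t|} \quad (0 \leq t \leq k)
\qquad\text{and}\qquad
B_i \knl C_i \quad (0 \leq i \leq p).
\]
Such sequences satisfy (C1). They also satisfy (C2): in each of the two
families, the last link falls under (a), and every other link falls under (b)
thanks to the next one.

Every block is the source of at most one prescribed link and the target of at
most one. We can therefore assign four natural numbers $e,f,g,h$ to each
block, all the numbers assigned being distinct, except that for each
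prescribed link the number $e$ of its source equals the number $f$ of its
target. Define the block with numbers $e,f,g,h$ to be
\[
(\alpha_e,\ \alpha_f',\ \alpha_e'',\ \beta,\ \alpha_g',\ \gamma,\ \alpha_h'),
\qquad\text{with } \beta \in \{\alpha_g,\alpha_g''\}
\text{ and } \gamma \in \{\alpha_h,\alpha_h''\}.
\]
No location is used twice. By (\ref{eq:match}), the links are exactly the
prescribed ones, and $\beta$ and $\gamma$ can be chosen to give the block any
desired letter. \qed
\end{proof}

\paragraph*{Step 2: From Certificates to Countermodels.}
Write $x \mapsto y$ for $x \mapsto (y,\dots,y)$, and use the same convention
for heaps. Let $\rules$ consist of the following eight rules, where $r$ ranges
over the integers modulo $7$:
\[
\ls_1(x,y) \Leftarrow x \mapsto y, \qquad
\ls_{r+1}(x,y) \Leftarrow \exists z.~ x \mapsto z * \ls_r(z,y).
\]
These rules are progressing and connected. Let $\pth(z_0,\dots,z_k)$
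abbreviate the formula $z_0 \mapsto z_1 * \dots * z_{k-1} \mapsto z_k$. The
complete unfoldings of $\ls_r(x,y)$ are the formulas
$\exists z_1 \dots z_k.~\pth(x,z_1,\dots,z_k,y)$ with $k \geq 0$ and
$k+1 \equiv r \pmod 7$. In particular, $\rules$ is established, and
$\ls_1(x,y)$ allocates $x$ followed by any number of whole blocks, possibly
none.

Let $n = 7(m+1)$. Take pairwise distinct variables forming two tuples
$\vec{b},\vec{c}$ of length $7$, four tuples
$\vec{b}',\vec{c}',\vec{x},\vec{y}$ of length $n$ (all indexed from $1$), and
two more variables $x_0,y_0$. Define
\begin{align*}
\phi_0 = {}& \pth(x_0,\vec{b}) * \ls_1(b_7,b_1') * \pth(\vec{b}',x_0) \\
 & {}* \pth(y_0,\vec{c}) * \ls_1(c_7,c_1') * \pth(\vec{c}',y_0), \\[3pt]
\psi_0 = {}& \ls_1(x_0,x_1) * \pth(\vec{x}) * \ls_1(x_n,x_0) \\
 & {}* \ls_1(y_0,y_1) * \pth(\vec{y}) * \ls_1(y_n,y_0).
\end{align*}
Both formulas describe two circular lists of blocks, with header cells $x_0$
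and $y_0$. Call $m+1$ consecutive blocks a \emph{window}. In each list,
$\phi_0$ names the first block and the last window, whereas $\psi_0$ names an
arbitrary window.

Condition (C1) is transcribed as
\[
\chi = S(b_1,c_2) * \nS(b_3,c_2) * S(c_1,b_2) * \nS(c_3,b_2)
 * \nS(b_4,b_5) * S(b_4',b_5') * S(c_4',c_5').
\]
For given $i$ and $j$, condition (C2) only involves the windows
$B_i \cdots B_{i+m}$ and $C_j \cdots C_{j+m}$. If their entries are named
$\vec{x}$ and $\vec{y}$, it becomes a Boolean combination of atoms $S(z,z')$,
where $z$ and $z'$ are distinct variables among $\vec{x},\vec{y}$. This
combination is computable from $P$ and does not depend on $i$ and $j$. Put its
negation in negation normal form, replace $\wedge$ by $*$ and $\neg S$ by
$\nS$, and call the result $\xi$. By the second hypothesis of the theorem, on
the empty heap and for pairwise distinct values of their variables, $\chi$
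expresses (C1) and $\xi$ expresses that (C2) fails at the two windows.

\begin{lemma}\label{lem:seq}
There is a certificate iff the following sequent has a countermodel:
\begin{equation}\label{eq:seq}
\phi_0 * \chi \ \vdash_{\rules}\ \exists \vec{x}\,\exists \vec{y}.~
(\psi_0 * \xi).
\end{equation}
\end{lemma}

\begin{proof}
Say that $(\store,\heap)$ \emph{represents} two sequences of blocks
$B_0,\dots,B_{p+m}$ and $C_0,\dots,C_{q+m}$, with $p,q \geq 1$, if:
\begin{itemize}
\item $\heap$ consists of two disjoint simple cycles, of which the first
visits $\store(x_0)$ and then the entries of $B_0,\dots,B_{p+m}$ in order, and
the second visits $\store(y_0)$ and then the entries of $C_0,\dots,C_{q+m}$ in
order;
\item $\store$ maps $\vec{b}$, $\vec{c}$, $\vec{b}'$, $\vec{c}'$ to $B_0$,
$C_0$, $B_p \cdots B_{p+m}$, $C_q \cdots C_{q+m}$ respectively.
\end{itemize}
By the description of $\ls_1$, the models of $\phi_0$ are exactly the
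structures that represent some pair of sequences. No location occurs twice in
a represented pair. Conversely, every pair without repeated locations is
represented by a structure with an injective store: take two unused locations
for $x_0$ and $y_0$, note that the variables of $\phi_0$ then have pairwise
distinct values, and extend the store injectively, which is possible since
$\mathcal{L}$ is infinite. It thus suffices to show that a representing
structure satisfies the left-hand side of (\ref{eq:seq}) iff (C1) holds, and
the right-hand side iff (C2) fails.

The first claim follows from the definition of $\chi$. For the second, suppose
that $\psi_0$ holds for some values of $\vec{x},\vec{y}$. Its first line
describes a simple cycle through $\store(x_0)$, which must be the first cycle
of $\heap$ since $\heap$ is a function. In this cycle, $\ls_1(x_0,x_1)$ covers
the header and some number $i \geq 0$ of whole blocks, and $\vec{x}$ names the
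next $n$ cells, which all come before the return to the header. Hence
$\vec{x}$ denotes $B_i \cdots B_{i+m}$ with $0 \leq i \leq p$. Likewise,
$\vec{y}$ denotes $C_j \cdots C_{j+m}$ with $0 \leq j \leq q$. Conversely,
$\psi_0$ holds for any two such windows, as is seen by cutting each cycle just
before its header and just before the first and last cells of its window. The
entries of the two windows are pairwise distinct, so $\xi$ holds for them iff
(C2) fails at $i,j$. This proves the second claim. \qed
\end{proof}

The sequent (\ref{eq:seq}) is established and computable from $P$. By Lemmas
\ref{lem:cert} and~\ref{lem:seq}, it is valid iff $P$ has no solution. This
proves Theorem~\ref{theo:undec}. \qed

\section{Discussion}

Under the hypotheses of Theorem~\ref{theo:undec}, the proof shows that
undecidability already holds for one fixed set of rules, containing no theory
atom and at most one recursive call per rule. The sequents contain no
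equations or disequations, and their left-hand sides are quantifier-free
symbolic heaps. Each right-hand side can be rewritten as a disjunction of
symbolic heaps by putting $\xi$ in disjunctive normal form. As in \cite{EP22},
the right-hand side uses existential quantifiers; here their number depends on
the instance.

The reduction in \cite{EP22} is written for $\kappa = 6$, with the remark that
$\kappa = 2$ would suffice. Because letters are read from the addresses
themselves, the proof above covers every $\kappa \geq 1$ at once. The theorem
does not extend to the degenerate case $\kappa = 0$. There, connectivity
forbids recursive calls, so the models of a formula have heaps of bounded size
and validity reduces to the first-order theory of the locations, which is
decidable for $(\mathbb{N},\leq)$.

\end{document}
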